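# How Much Local Dominance Does Sparse Bounded Component Analysis Need?

Claude

*Autonomous unpublished manuscript*

***Abstract*—Sparse Bounded Component Analysis (SBCA) separates sources lying in an ℓ₁-norm ball by maximizing a volume ratio. Its original guarantee needs samples in which one source takes the entire ℓ₁ budget. We ask how small this share can be. For noiseless real mixtures of p sources, we assume only that the symmetric convex hull of the samples contains the part of the ball where every share is at most 1/k. For all sufficiently large p, we prove that every global maximum is a perfect separator if k/p ≤ (1+√3)/4 ≈ 0.683. This constant is optimal. When the hull equals the capped ball and p is a large multiple of four, the maxima beyond the threshold mix the sources in threes, and beyond k/p = (√6−1)/2 ≈ 0.725 they mix them in pairs. For every p, the condition k ≤ ⌊p/2⌋ suffices, with the single exception (p,k) = (4,2). The main tool is a sharp refinement of Szarek's Khintchine inequality.**

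***Index Terms*—Bounded Component Analysis, Sparse Source Separation, Identifiability, Khintchine Inequality, Weighing Matrices**

## I. Introduction

Bounded Component Analysis uses the geometry of the source domain, in place of independence, to separate linear mixtures [1], [2]. Its sparse version, due to Babatas and Erdogan [3], maximizes the volume of the principal hyperellipsoid of the outputs relative to that of their bounding ℓ₁-norm ball. They proved that the global maxima are perfect separators if the samples include the vertices of the source ball. This is a *local dominance* assumption: each source must sometimes be active alone, at full strength.

Suppose instead that no source ever takes more than a share $1/k$ of the ℓ₁ budget. The basic example consists of all patterns in which exactly $k$ of the $p$ sources are active with equal magnitudes. How large can $k$ be before the volume ratio prefers a wrong answer?

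The closest earlier result is the sufficient scattering theorem of Tatli and Erdogan [4], which follows work on the simplex such as [5]. It requires the convex hull of the samples to contain the Euclidean ball of radius $1/\sqrt p$. For capped sources, this is possible only when $k\le\sqrt p$.

We show that the true threshold is linear in $p$, and we determine its constant. The contributions are:

- separation for $k\le\lfloor p/2\rfloor$ in every dimension, except for $(p,k)=(4,2)$;
- the optimal ratio $k/p=(1+\sqrt3)/4$ for large $p$, together with all global maxima for the capped ball when $p$ is also a multiple of four;
- the smallest possible integral of the modulus of a normalized Rademacher sum over the fraction $\theta$ of outcomes where it is largest. The case $\theta=1$ is Szarek's theorem [6].

These results concern identifiability. They make no claim about sample complexity or the convergence of an algorithm.

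Section II describes the setup, and Section III gives the separation results. Section IV proves the inequality for Rademacher sums. Section V transfers it to determinants, and Section VI concludes.

| Notation | Explanation |
|---|---|
| $\lVert\cdot\rVert$ | Euclidean norm of a vector, or $L^2$ norm of a random variable |
| $\epsilon=(\epsilon_i)$ | independent uniform signs; $\langle a,\epsilon\rangle$ is a *Rademacher sum* |
| $\mathcal U_r$ | unit vectors with exactly $r$ nonzero entries, all of equal magnitude |
| $\alpha,\ \beta$ | $(1+\sqrt3)/4=0.68301\ldots,\quad(\sqrt6-1)/2=0.72474\ldots$ |
| $\lambda_1,\lambda_2,\lambda_3$ | $1,\ 0,\ 1/\sqrt3$ |

TABLE I: Notation.

## II. Sparse BCA Setup with Limited Dominance

We use the real, noiseless model of [3], with $p\ge2$.

- The source samples $\mathcal S=\{s(1),\dots,s(L)\}$ lie in the unit ℓ₁-norm ball of $\mathbb R^p$. Their sample covariance $\hat R(\mathcal S)$ is nonsingular.
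- The mixtures are $Hs(n)$, where $H$ has full column rank.
- A separator $W$ produces the outputs $z(n)=Gs(n)$, where $G=WH\in\mathbb R^{p\times p}$. It is *perfect* if $G$ is a permutation matrix times an invertible diagonal matrix.

The SBCA objective is

$$J(G)=\frac{|\det G|\sqrt{\det\hat R(\mathcal S)}}{\left(\max_n\|Gs(n)\|_1\right)^p}.\tag{1}$$

For real $k\in[1,p]$, define the capped ball

$$\mathcal K_k=\{s:\|s\|_1\le1,\ \|s\|_\infty\le1/k\}.$$

For integer $k$, its vertices are the vectors with $k$ entries equal to $\pm1/k$ and all others zero [7].

**Assumption I(k):** The convex hull $\mathbf{Co}(\mathcal S\cup-\mathcal S)$ contains $\mathcal K_k$.

Up to the signs of the samples, I(1) is the assumption of [3]. The assumption weakens as $k$ grows.

## III. Global Maxima of the Volume Ratio

### A. Reduction to a Matrix Norm

Put $\theta=k/p$ and $N_k(G)=k\max_{s\in\mathcal K_k}\|Gs\|_1$. Linear programming duality gives

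$$N_k(G)=\max_{\epsilon\in\{\pm1\}^p}\ \min_{\lambda\ge0}\Psi(G^T\epsilon,\lambda),\qquad \Psi(x,\lambda)=\sum_{j=1}^p\big[\theta\lambda+(|x_j|-\lambda)_+\big].\tag{2}$$

For integer $k$, the inner minimum is the sum of the $k$ largest $|x_j|$. From the definition, $N_k$ is nondecreasing in $k$ and $N_k/k$ is nonincreasing.

Under I(k), the peak $\max_n\|Gs(n)\|_1$ is at least $N_k(G)/k$, and it equals $1$ for signed permutations. To prove separation, it therefore suffices to show that

$$N_k(G)\ge k|\det G|^{1/p},\tag{3}$$

with equality only for multiples of signed permutations.

### B. A Guarantee in Every Dimension

Szarek's inequality [6] states that $\mathbb E|\langle a,\epsilon\rangle|\ge1/\sqrt2$ for unit vectors $a$, with equality only on $\mathcal U_2$. We first combine it with Hadamard's inequality. Bounding row norms and then applying Hadamard's inequality is also the approach used for dictionary learning in [8].

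**Theorem 1:** Suppose that I(k) holds, $k\le\lfloor p/2\rfloor$ and $(p,k)\ne(4,2)$. Then the global maxima of (1) are exactly the nonzero multiples of signed permutations.

*Proof:* Choose $m=\lfloor p/2\rfloor$ disjoint pairs of coordinates uniformly at random. On each pair $(i,j)$, set $(v_i,v_j)=(\epsilon_i+\epsilon_j,\epsilon_i-\epsilon_j)/2$. Set the unpaired coordinate, if any, to zero. Then $v\in m\mathcal K_m$.

Let $a$ be a row of an invertible $G$, and let $a'$ be its paired part. Given the pairs, $\langle a,v\rangle$ is a Rademacher sum with coefficients $(a_i\pm a_j)/2$. Hence

$$\mathbb E|\langle a,v\rangle|\ge\frac{\mathbb E\|a'\|}2\ge\frac{\mathbb E\|a'\|^2}{2\|a\|}=\frac mp\|a\|.$$

Summing over the rows and using the arithmetic-geometric mean and Hadamard inequalities, we get

$$\frac{N_k(G)}k\ge\frac{N_m(G)}m\ge\frac1p\sum_i\|G_{i,:}\|\ge|\det G|^{1/p}.$$

Equality requires orthogonal rows of equal norm, which we normalize to $1$. It also requires the following.

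- If $p$ is odd, $\|a'\|\in\{0,1\}$ for every omitted coordinate. Thus $a\in\mathcal U_1$.
- If $p$ is even, equality holds in Szarek's inequality for every pairing. Thus either $a\in\mathcal U_1$, or $a\in\mathcal U_4$ and its support always fills two pairs. The latter forces $p=4$.

For $p=4$, rows of the two types cannot be orthogonal. If all rows lie in $\mathcal U_4$, then $N_k(G)\ge N_1(G)=2>k$. ∎

### C. The Sharp Threshold

Call an orthogonal matrix *of weight $r$* if its columns lie in $\mathcal U_r$. These are normalized weighing matrices, and weight one means a signed permutation. Weights two and three are obtained from direct sums of copies of $C_2/\sqrt2$ and $C_3/\sqrt3$, respectively, where

$$C_2=\begin{bmatrix}1&1\\1&-1\end{bmatrix},\qquad C_3=\begin{bmatrix}0&1&1&1\\-1&0&1&-1\\-1&-1&0&1\\-1&1&-1&0\end{bmatrix}.$$

Define

$$\phi(\theta)=\min\Big\{\theta,\ \frac{2\theta+1}{2\sqrt3},\ \frac1{\sqrt2}\Big\}.$$

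The three terms attain the minimum on $[0,\alpha]$, $[\alpha,\beta]$ and $[\beta,1]$, respectively.

**Theorem 2:** There is an absolute constant $p_0$ such that, for $p\ge p_0$, real $k\in[1,p]$ and invertible $G\in\mathbb R^{p\times p}$,

$$N_k(G)\ge p\,\phi(k/p)\,|\det G|^{1/p}.\tag{4}$$

Equality holds exactly when $G$ is a multiple of an orthogonal matrix of weight one with $k/p\le\alpha$, of weight three with $\alpha\le k/p\le\beta$, or of weight two with $k/p\ge\beta$.

The proof occupies Sections IV and V. The theorem answers our question as follows.

**Corollary:** Let $p\ge p_0$.

1. If I(k) holds with $k\le\alpha p$, the global maxima of (1) are exactly the nonzero multiples of signed permutations.
2. If $\mathbf{Co}(\mathcal S\cup-\mathcal S)=\mathcal K_k$ and $k>\alpha p+(p\bmod4)/4$, no perfect separator is a global maximum.
3. If $\mathbf{Co}(\mathcal S\cup-\mathcal S)=\mathcal K_k$ and $4\mid p$, the global maxima are, up to scale, the orthogonal matrices of weight three for $\alpha<k/p<\beta$, and those of weight two for $k/p>\beta$.

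*Proof:* Parts 1 and 3 follow from Theorem 2 and Section III-A.

For part 2, every perfect separator satisfies (3), because $\Psi(x,\lambda)\ge\theta\|x\|_1$. Write $p=4m+j$ with $0\le j\le3$, and take $G=C_3^{\oplus m}\oplus I_j$. Every vector $G^T\epsilon$ has $m$ entries of magnitude $3$, and the rest have magnitude $1$. With $t=2m/p$, this gives $N_k(G)\le k+tp$ and $|\det G|^{1/p}=3^t$.

Thus $G$ beats every perfect separator when $\theta>t/(3^t-1)$. This function of $t$ equals $\alpha$ at $t=1/2$, and its derivative lies in $(-1/2,0)$. Its value at $t=2m/p$ is therefore at most $\alpha+j/(4p)$. ∎

For large $p$, the share that a source must reach is thus about $1.464/p$, only 46.4% above the equal share.

We do not compute $p_0$, but some restriction on $p$ is necessary. Let $G=\frac12(C_2\otimes C_2)\oplus I_{p-4}$. Up to order, the magnitudes of $G^T\epsilon$ are $(1,\dots,1)$ or $(2,0,0,0,1,\dots,1)$. So this orthogonal matrix ties with the identity at $(p,k)=(4,2)$, $(5,3)$ and $(6,4)$. This confirms the exception in Theorem 1 and shows that $p_0\ge7$.

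### D. Comparison with Laplacian Maximum Likelihood

In [3, Sec. III-C], SBCA is compared with the criterion $\log|\det W|-\sum_n\|z(n)\|_1$ for square mixtures. That criterion uses the sum of the output norms where SBCA uses their peak.

Let $\mathcal S$ be the vertex set of $\mathcal K_k$, with $k$ an integer. By symmetry, the best perfect separator for the likelihood has equal gains. Rotating two of its outputs by $45^\circ$ preserves the determinant and multiplies their mean magnitudes by

$$\frac1{\sqrt2}\Big(2-\frac{k-1}{p-1}\Big).$$

The likelihood therefore fails once $(k-1)/(p-1)>2-\sqrt2\approx0.586$. For large $p$ and $0.59\le k/p\le\alpha$, every SBCA maximum separates these samples, while no maximum of the Laplacian likelihood does.

## IV. A Sharp Inequality for Rademacher Sums

For a Rademacher sum $X=\langle a,\epsilon\rangle$, $\theta\in[0,1]$ and $\lambda\ge0$, put

$$F_\theta(a,\lambda)=\theta\lambda+\mathbb E(|X|-\lambda)_+=\mathbb E|\lambda+X|-(1-\theta)\lambda,$$

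and let $T_\theta(X)=\min_{\lambda\ge0}F_\theta(a,\lambda)$. This is the integral of $|X|$ over the fraction $\theta$ of outcomes where it is largest.

For $a$ in $\mathcal U_1$, $\mathcal U_2$ and $\mathcal U_3$, the values of $T_\theta(X)$ are respectively

$$\theta,\qquad\min\Big\{\sqrt2\,\theta,\frac1{\sqrt2}\Big\},\qquad\min\Big\{\sqrt3\,\theta,\frac{2\theta+1}{2\sqrt3}\Big\}.\tag{5}$$

Inspecting the slopes in $\lambda$ also gives

$$F_\theta(u,\lambda)\ge\phi(\theta)+|\lambda-\lambda_r|/6\qquad(u\in\mathcal U_r,\ r\le3,\ \alpha\le\theta\le\beta).\tag{6}$$

**Theorem 3:**

(a) For every Rademacher sum and every $\theta\in[0,1]$, $T_\theta(X)\ge\phi(\theta)\|X\|$. The constant is optimal for every $\theta$.

(b) For each $\eta>0$ there is $\delta>0$, independent of the dimension, with the following property. If $\theta\in[\alpha,\beta]$, $\|a\|=1$ and $F_\theta(a,\lambda)\le\phi(\theta)+\delta$, then $\|a-u\|+|\lambda-\lambda_r|\le\eta$ for some $r\le3$ and $u\in\mathcal U_r$.

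The proof combines Haagerup's Fourier method [9] with conditioning on the largest coefficients. This combination is used in the stability theory of Szarek's inequality [10]–[13].

### A. Preliminary Bounds

The function $\theta\mapsto T_\theta(X)$ is concave and nondecreasing, and it vanishes at zero. In particular, $T_\theta/\theta$ is nonincreasing. If the law of $X$ is an equal mixture of the laws of $X_1,\dots,X_m$, the definition gives

$$T_\theta(X)\ge\frac1m\sum_iT_{\theta_i}(X_i)\qquad\text{whenever }\theta=\frac1m\sum_i\theta_i.\tag{7}$$

For $\theta\ge1/2$ and a sign $\epsilon_0$ independent of the Rademacher sum $Y$,

$$T_\theta(b\epsilon_0+Y)\ge\theta b+\tfrac12T_{2-2\theta}(Y).\tag{8}$$

To see this, average the inequalities $\mathbb E|b+\lambda+Y|\ge b+\lambda$ and $\mathbb E|b-\lambda+Y|\ge(2\theta-1)(b-\lambda)+T_{2-2\theta}(Y)$.

Write $\kappa(X)=\sum_ia_i^4/\|a\|^4$ and $h(w,\kappa)=\sqrt{2w/\pi}\,e^{-w\kappa/4}$.

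**Lemma:** Let $X=\sum_{\nu\ge1} X_\nu$, where the $X_\nu$ are independent nonzero Rademacher sums. Let $w_0,w_1,\dots$ be positive weights with sum one and $h(w_0,1)\ge1-\theta$. Then

$$T_\theta(X)\ge\sum_{\nu\ge1}\|X_\nu\|\,h(w_\nu,\kappa(X_\nu)).$$

*Proof:* We use two identities from [9]:

$$\mathbb E|\langle b,\epsilon\rangle|=\frac2\pi\int_0^\infty\frac{1-\prod_i\cos b_it}{t^2}\,dt,\qquad\int_0^\infty\frac{1-|\cos t|^{2y}}{t^2}\,dt=\sqrt\pi\,\frac{\Gamma(y+\frac12)}{\Gamma(y)}.$$

The gamma ratio is at least $\sqrt y\,e^{-1/(8y)}$. Indeed, the logarithm of their quotient tends to zero at infinity. Its increment from $y$ to $y+1$ is $\frac12[\log(1+z)-z]<0$, where $z=1/(4y(y+1))$.

For positive weights $v_i$ with sum one, $\prod_i|\cos b_it|\le\sum_iv_i|\cos b_it|^{1/v_i}$. Consequently,

$$\mathbb E|\langle b,\epsilon\rangle|\ge\sum_i|b_i|\,h(v_i,1).$$

Apply this to $\lambda\epsilon_0+X$. Give $\lambda$ the weight $w_0$, and give each nonzero coefficient $a_i$ of $X_\nu$ the weight $w_\nu a_i^2/\|X_\nu\|^2$. Jensen's inequality for the exponential, within each $X_\nu$, finishes the proof. ∎

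| $(w,\kappa)$ | $h\ge$ | $(w,\kappa)$ | $h\ge$ | $(w,\kappa)$ | $h\ge$ |
|---|---|---|---|---|---|
| (.173, 1) | .3178 | (.267, 1) | .3856 | (.827, .238) | .6907 |
| (.127, 1) | .2754 | (.313, 1) | .4127 | (.873, .238) | .7077 |
| (.385, 1) | .4496 | (.56, 0) | .5970 | (.615, .2) | .6066 |

TABLE II: Values of $h$. The three leftmost bounds exceed $1-\alpha$, $1-\beta$ and $2\beta-1$, respectively.

### B. Proof of Theorem 3(a)

Optimality follows from (5). We prove the inequality by induction on the number of nonzero coefficients, starting from $X=0$. By concavity and monotonicity, it suffices to treat $\theta\in\{\alpha,\beta\}$. The targets are $\phi(\alpha)<0.68302$ and $\phi(\beta)<0.70711$.

Assume $\|a\|=1$ and $a_1\ge a_2\ge\dots\ge0$, padding with zeros if necessary. Put $Y_i=\sum_{l>i}a_l\epsilon_l$, $\tau_i=\|Y_i\|$ and $\omega=a_1+a_2$.

*Case 1: $a_1\ge3/4$.* Since $2-2\theta<\alpha$, induction and (8) give

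$$T_\theta(X)\ge\theta a_1+(1-\theta)\sqrt{1-a_1^2}.\tag{9}$$

This concave function exceeds $0.72$ at $a_1=3/4$ and equals $\theta$ at $a_1=1$.

*Case 2: $a_1<3/4$ and $\omega\ge1$.* The law of $X$ is an equal mixture of those of $X_\pm=(a_1\pm a_2)\epsilon_0+Y_2$. Put $d=a_1-a_2<1/2$, $\rho=\sqrt{1-\omega^2/2}$ and $\sigma=\|X_-\|$. Then

$$\sigma^2-\rho^2=\rho^2-\tau_2^2=d^2/2.$$

Using (7) with parameters $(1,2\theta-1)$, and then induction,

$$T_\theta(X)\ge\frac{\omega+T_{2\theta-1}(X_-)}2\ge\frac{\omega+(2\theta-1)\sigma}2\ge\frac{\omega+(2\theta-1)\rho}2.\tag{10}$$

The last expression is strictly concave in $\omega$. It equals $\phi(\theta)$ at $2/\sqrt3$ and $1/\sqrt2$ at $\sqrt2$. This settles $\omega\ge2/\sqrt3$.

For $\omega\le2/\sqrt3$, use the parameters $(\theta_+,\alpha)$, where $\theta_+=2\theta-\alpha$. Note that $2(1-\theta_+)<\alpha$. Since $\rho^2\ge1/3$, we have $\sigma\le2\tau_2$, and hence $\rho-\tau_2\le2(\sigma-\rho)$. By (7), (8) and induction,

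$$T_\theta(X)\ge\frac{\theta_+\omega+(1-\theta_+)\tau_2+\alpha\sigma}2\ge\frac{\theta_+\omega+(1-\theta_++\alpha)\rho}2.$$

This bound is again strictly concave and equals $\phi(\theta)$ at $2/\sqrt3$. At $\omega=1$, it exceeds $0.695$ for $\theta=\alpha$ and $0.7072$ for $\theta=\beta$.

In the remaining cases $\omega<1$, so $\kappa(Y_1)\le(1-a_1)^2/\tau_1^2$.

*Case 3: $2/3\le a_1<3/4$.* For $\theta=\alpha$, the bound (9) exceeds $0.691$. For $\theta=\beta$, apply the Lemma to $T_{2-2\beta}(Y_1)$ with weights $(.385,.615)$, using $\kappa(Y_1)\le1/5$. Then (8) gives $T_\beta(X)\ge\beta a_1+0.3033\,\tau_1>0.709$.

*Case 4: $0.62\le a_1<2/3$.* Apply the Lemma to $a_1\epsilon_1+Y_1$, with weights $(.173,.267,.56)$ for $\alpha$ and $(.127,.313,.56)$ for $\beta$. Since $e^{-z}\ge1-z$ and $\tau_1\ge\sqrt5/3$,

$$T_\theta(X)\ge\gamma a_1+0.597\big[\tau_1-0.188(1-a_1)^2\big],$$

where $\gamma=0.3856$ and $0.4127$, respectively. This is concave in $a_1$. Its endpoint values exceed $0.689$ for $\alpha$ and $0.7075$ for $\beta$.

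*Case 5: $a_1<0.62$ and $a_3\le0.47$.* If $a_1\ge0.53$, then

$$\kappa(X)\le a_1^4+(1-a_1)^2\tau_1^2=1-2a_1+2a_1^3<0.238,$$

by convexity. If $a_1<0.53$, use the convex nondecreasing function $f(t)=t^2(t^2-0.47^2)_+$ to obtain

$$\kappa(X)\le0.47^2+f(a_1)+f(a_2)\le0.47^2+f(0.53)+f(0.47)<0.238.$$

The Lemma, with weights $(.173,.827)$ and $(.127,.873)$, gives $T_\alpha(X)\ge0.6907$ and $T_\beta(X)\ge0.7077$.

*Case 6: $a_3>0.47$.* Here $A=a_1+a_2+a_3>1.41$ and $\tau_3^2\ge1-(1-a_2)^2-2a_2^2\ge1/4$. The law of $X$ is an equal mixture of those of $b\epsilon_0+Y_3$, for $b=A,\ A-2a_1,\ A-2a_2,\ A-2a_3$.

Use (7) with parameters $(1,t,t,t)$, where $t=(4\theta-1)/3>1/2$. Since $2-2t>\beta$, induction and (8) give

$$T_\theta(X)\ge\frac{\phi(\theta)A}{\sqrt3}+\frac{3\tau_3}{8\sqrt2}\ge0.814\,\phi(\theta)+0.1325>\phi(\theta).$$

This completes the induction. ∎

### C. Proof of Theorem 3(b)

Take a sequence with $F_\theta(a,\lambda)-\phi(\theta)\to0$, passing to subsequences as needed. The function $T_\theta(X)-\phi(\theta)$ is nonnegative and concave on $[\alpha,\beta]$. It therefore tends to zero at one endpoint, say $\theta'$.

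Cases 3–6 have uniform positive margins. The bounds in Cases 1 and 2 then leave three possibilities:

$$a_1\to1,\qquad\omega\to\sqrt2,\qquad\omega\to2/\sqrt3.\tag{11}$$

In the first two, $a$ approaches $\mathcal U_1$ or $\mathcal U_2$.

In the third, (10) forces $d\to0$ and $T_\vartheta(X')\to\vartheta$, where $X'=X_-/\sigma$ and $\vartheta=2\theta'-1<1/2$. It follows that $T_\alpha(X')\to\alpha$. So (11) also applies to the ordered coefficients $b_i$ of $X'$. But (7) with parameters $(1,0)$ gives

$$b_1+b_2\le2T_{1/2}(X')\le T_\vartheta(X')/\vartheta\to1.$$

Only $b_1\to1$ is possible. Since $d\to0$, this means $a_3\to1/\sqrt3$, so $a$ approaches $\mathcal U_3$.

Finally, $F_\theta$ is 1-Lipschitz in $a$, so (6) gives $\lambda\to\lambda_r$. ∎

## V. Proof of the Determinant Inequality

Theorem 3 bounds $\mathbb E\Psi$ for fixed $\lambda$, whereas the minimizing $\lambda$ in (2) depends on $\epsilon$. We first control this dependence up to an error $o(p)$, and then remove the error.

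**Proposition:** For all sufficiently large $p$, the following holds. If $\theta\in[\alpha,\beta]$, $|\det G|=1$ and $N_k(G)\le p\phi(\theta)$, then $G$ is orthogonal of weight one, two or three.

This implies Theorem 2. For $\theta$ outside $[\alpha,\beta]$, the monotonicity of $N_k$ and $N_k/k$ transfers the hypothesis $N_k(G)\le p\phi(\theta)$ to the nearest endpoint. For an orthogonal matrix of weight $r\le3$, the identity $\|G^T\epsilon\|^2=p$ fixes the number of entries of each magnitude. Hence $N_k(G)/p$ is given by (5), which yields (4) and its equality cases.

To prove the Proposition, suppose there are counterexamples with $p\to\infty$. Write $\phi=\phi(\theta)$, let $g_j$ be the columns of $G$, and put $x=G^T\epsilon$. Let $\ell=\ell(\epsilon)$ minimize $\Psi(x,\cdot)$. Then

$$\Psi(x,\ell)\le p\phi\le k,\qquad\text{so }0\le\ell\le1.\tag{12}$$

### A. Concentration

Since $\Psi\ge\theta\|x\|_1$, we have $\|x\|_1\le p$. By duality, $\|Gv\|_1\le p$ whenever $\|v\|_\infty\le1$. Szarek's inequality then gives

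$$\sum_i\|G_{i,:}\|\le\sqrt2\,p.\tag{13}$$

Suppose the rows indexed by $I$ have ℓ₁ norms at most $m=o(p)$, and fix the signs outside $I$. As a function of the remaining signs, $f=\Psi(x,\lambda)$ is convex. It has a subgradient $(Gv)_I$ with $\|v\|_\infty\le1$, whose squared norm is at most $mp$.

Let $f^i$ denote $f$ with the $i$th sign flipped. The Efron–Stein inequality [14] gives

$$\operatorname{Var}_If\le\tfrac12\sum_{i\in I}\mathbb E_I(f-f^i)_+^2\le2mp.$$

As $\Psi$ is $p$-Lipschitz in $\lambda$, an arbitrarily fine finite grid gives

$$\mathbb E_I\sup_{0\le\lambda\le1}\big|\Psi(x,\lambda)-\mathbb E_I\Psi(x,\lambda)\big|=o(p),\tag{14}$$

uniformly in the fixed signs.

We next show that every row has ℓ₁ norm $o(p)$. Let $I$ index the rows with ℓ₁ norm at most $p^{3/4}$. By (13), the number $m'$ of other rows is at most $\sqrt2p^{3/4}$. Let $G'$, with columns $g_j'$, be obtained by setting those rows to zero.

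The decreasing singular values $\sigma_i(G)$ have product one, and they are at most $2p$ by (13). The trace norm is at most the sum of the column norms, so interlacing gives

$$\sum_j\|g_j'\|\ge\sum_{i>m'}\sigma_i(G)\ge(p-m')(2p)^{-m'/(p-m')}=p-o(p).$$

Let $b$ be the contribution of the fixed signs to $x$. Conditionally, $|x_j|$ has the law of the modulus of a Rademacher sum with coefficients $(b_j,g_j')$. By Theorem 3(a), (12) and (14),

$$p+o(p)\ge\sum_j\sqrt{b_j^2+\|g_j'\|^2}\ge\sqrt{\|b\|_1^2+(p-o(p))^2}.$$

Thus $\|b\|_1=o(p)$ for every choice of the fixed signs. Each removed row is an average of such vectors $b$. All rows therefore have ℓ₁ norm $o(p)$, uniformly, and (14) holds with no signs fixed.

### B. Approximate Structure

Put $\Lambda=\sum_j\log\|g_j\|$, which is nonnegative by Hadamard's inequality. Define

$$\Xi(a,\lambda)=\big[F_\theta(a,\lambda)-\phi\|a\|\big]+\phi\big[\|a\|-1-\log\|a\|\big].$$

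Both brackets are nonnegative. By (12) and (14), some $\lambda\in[0,1]$ satisfies

$$\sum_j\Xi(g_j,\lambda)+\phi\Lambda=\mathbb E\Psi(x,\lambda)-p\phi=o(p).$$

A small value of $\Xi(a,\lambda)$ forces $\|a\|$ close to one, so Theorem 3(b) applies after rescaling. Along a subsequence, $\lambda\to\lambda_r$ for a fixed $r\le3$. Therefore $\sum_j\Xi(g_j,\lambda_r)=o(p)$.

Let $u_j\in\mathcal U_r$ be nearest to $g_j$. For each fixed $\eta\le1/5$, Theorem 3(b) gives $\delta>0$ such that

$$\|g_j-u_j\|>\eta\quad\Longrightarrow\quad\Xi(g_j,\lambda_r)\ge\delta.\tag{15}$$

So only $o(p)$ columns are farther than any fixed $\eta$ from $\mathcal U_r$.

Now fix $\eta=1/500$ and its $\delta$. Call $j$ *good* if $\|g_j-u_j\|\le\eta$. Let $n_g$ and $n_b$ count the good and bad indices, and let $\sum'$ denote summation over good indices. Then $n_b=o(p)$ and $\sum'\|g_j-u_j\|=o(p)$.

By (6), uniformly in $\lambda\in[0,1]$,

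$$\mathbb E\Psi(x,\lambda)\ge p\phi+p|\lambda-\lambda_r|/6-o(p).$$

Together with (12) and (14), this shows that

$$\mathbb E|\ell-\lambda_r|=o(1).\tag{16}$$

For good $j$, write $g_j=\mu_ju_j+e_j$ with $e_j\perp u_j$. Set

$$D={\sum}'\|e_j\|,\qquad\Delta=\Lambda+n_b+D=o(p).$$

We will show that $\Delta=0$.

For good $j$, put $\xi_j=\langle u_j,\epsilon\rangle$. The event $M_j=\{|\xi_j|=\lambda_r\}$ has probability $\pi_r$, where $(\pi_1,\pi_2,\pi_3)=(1,\frac12,\frac34)$. Let $M$ be the set of good indices for which it occurs, and define

$$Z=|M|-\pi_rn_g,\qquad\Omega=\{|Z|\le p/100\}.$$

We claim that

$$\|Z\|=o(p),\qquad\Pr(\Omega^c)=O(\Delta^2/p^2).\tag{17}$$

Let $U$ have columns $u_j$ at good indices and zero elsewhere. Let $\hat G$ have columns $g_j/\|g_j\|$, and let $Q$ be its orthogonal polar factor. Then

$$\|\hat G-Q\|_F^2=2\sum_i\big(1-\sigma_i(\hat G)\big)\le-2\log|\det\hat G|=2\Lambda.$$

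Also $\|U-\hat G\|_F^2\le n_b+D$. Thus $V=\|(U-Q)^T\epsilon\|^2$ has mean $O(\Delta)$. The bound $\mathbb EX^4\le3\|X\|^4$ for Rademacher sums gives $\mathbb EV^2=O(\Delta^2)$.

For $r=1$ we have $Z=0$. For $r=2$ and $3$, the quantity $\sum'\xi_j^2-n_g$ equals $-2Z$ and $-8Z/3$, respectively. Since $\|Q^T\epsilon\|^2=p$, in every case

$$|Z|\le n_b+V+2\sqrt{pV}.$$

This bound and Markov's inequality for $V^2$ prove (17).

### C. A Linear Gain on the Good Columns

Put $\psi_j=\theta\ell+(|x_j|-\ell)_+$. We prove that, for large $p$,

$${\sum}'\mathbb E\psi_j\ge\phi{\sum}'\mu_j+\frac D{250}-2p\Pr(\Omega^c).\tag{18}$$

*Weight two.* Use $z_+\ge z/4$ for $j\in M$ and $z_+\ge z$ otherwise. The total coefficient of $\ell$ becomes $(\theta-\frac58)n_g+\frac34Z$. It is nonnegative on $\Omega$ and always at least $-p$. Moreover,

$$\mathbb E[|x_j|;M_j^c]\ge\mathbb E[\operatorname{sign}(\xi_j)x_j]=\mu_j/\sqrt2\ge\phi\mu_j.$$

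Given $M_j$, the variable $x_j$ is a Rademacher sum of norm at least $\|e_j\|$. Hence $\mathbb E[|x_j|;M_j]\ge\|e_j\|/(2\sqrt2)$, and (18) follows.

*Weights one and three.* Put $v_j=\operatorname{sign}(\xi_j)x_j$ and $t=1-(1-\theta)/\pi_r\in[\frac14,\frac34]$. Let $w_j$ equal $t$ on $M_j$ and $1$ otherwise. By symmetry, $\mathbb Ew_jv_j=\mu_j\mathbb Ew_j|\xi_j|$. The last expectation is $\theta$ for $r=1$ and $(2\theta+1)/(2\sqrt3)$ for $r=3$, so it is at least $\phi$.

With $z=v_j-\ell$, use $z_+\ge tz+|z|/4$ for $j\in M$ and $z_+\ge z$ otherwise. Since $\sum'(\theta-w_j)=(1-t)Z$, we get

$${\sum}'\mathbb E\psi_j\ge\phi{\sum}'\mu_j+\tfrac14\mathbb ER-|\mathbb E\ell Z|,\qquad R=\sum_{j\in M}|v_j-\ell|.\tag{19}$$

Let $\bar\mu$ be a median of the good $\mu_j$, and put $D'=D+\sum'|\mu_j-\bar\mu|$. We estimate the last two terms of (19) in turn.

First, take good $j,l$ such that $u_j$ and $u_l$ have disjoint supports. Let $e_j^{(l)}$ be $e_j$ with its entries on the support of $u_l$ set to zero. Average over the signs on that support, conditionally on $M_l$. This replaces $v_l$ by $\lambda_r\mu_l$. On $M_j$, it therefore replaces $v_j-v_l$ by

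$$\operatorname{sign}(\xi_j)\,\big\langle e_j^{(l)}+(\mu_j-\mu_l)u_j,\ \epsilon\big\rangle.$$

The two vectors in this sum are orthogonal. Since $\Pr(M_j^c)\le1/4$, the Szarek and Cauchy–Schwarz inequalities give $\mathbb E[|X|;M_j]\ge\|X\|/5$ for every Rademacher sum $X$. Jensen's inequality now yields

$$\mathbb E\big[|v_j-v_l|;M_j\cap M_l\big]\ge\tfrac1{10}\big(\|e_j^{(l)}\|+|\mu_j-\mu_l|\big).\tag{20}$$

Every row of $G$ has ℓ₁ norm $o(p)$, so each coordinate belongs to the supports of only $o(p)$ good $u_l$. For fixed $j$, all but $o(p)$ indices $l$ are therefore admissible in (20). These indices have two properties.

- They satisfy $\sum_l\|e_j^{(l)}\|^2\ge(p-o(p))\|e_j\|^2$. As $\|e_j^{(l)}\|\le\|e_j\|$, the same bound holds without the squares.
- At least $p/2-o(p)$ of them satisfy $|\mu_j-\mu_l|\ge|\mu_j-\bar\mu|$.

Since $2pR\ge\sum_{j,l\in M}|v_j-v_l|$, summing (20) gives $\mathbb ER\ge D'/50$ for large $p$.

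Second, put $R'=\sum'|\langle g_j-\bar\mu u_j,\epsilon\rangle|$. Then $\|R'\|\le D'$ and

$$|M|\,|\ell-\bar\mu\lambda_r|\le R+R'.$$

On $\Omega$ we have $|M|\ge p/2$. Using $\mathbb EZ=0$, we obtain

$$|\mathbb E\ell Z|=|\mathbb E(\ell-\bar\mu\lambda_r)Z|\le\frac{\mathbb ER}{50}+\frac{2\|Z\|}pD'+2p\Pr(\Omega^c).$$

The middle term is $o(1)D'$ by (17). Substituting both estimates in (19) proves (18).

### D. Exact Structure

For bad $j$, (15) and (16) give, for large $p$,

$$\mathbb E\psi_j\ge\phi(1+\log\|g_j\|)+\delta/2.$$

For good $j$, we have $1+\log\|g_j\|\le\|g_j\|\le\mu_j+\eta\|e_j\|$. Combining these bounds with (12) and (18),

$$\phi\Lambda+\frac\delta2n_b+\frac D{500}\le2p\Pr(\Omega^c).$$

By (17), $\Delta=O(\Delta^2/p)$. Since $\Delta=o(p)$, it follows that $\Delta=0$ for large $p$.

All columns are now good, $g_j=\mu_ju_j$, and $\prod_j\mu_j=1$. Equality in Hadamard's inequality makes the columns orthogonal. Finally, (12), (17) and (18) give $\sum_j\mu_j\le p$, so every $\mu_j$ equals one. Thus $G$ is orthogonal of weight $r$, a contradiction. This proves the Proposition and Theorem 2. ∎

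## VI. Conclusion

The SBCA volume ratio needs much less dominance than its original analysis assumed. With sufficiently many sources and all activity and sign patterns present, it separates equally strong sources when a fraction up to $(1+\sqrt3)/4$ of them is active in every sample. No larger fraction works in general. In large dimensions divisible by four, the maxima beyond this point come from weighing matrices, first of weight three and then of weight two. The smallest admissible $p_0$, and the maxima above the threshold in dimensions where these matrices do not exist, remain open.
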